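# Coordinate Sampler without Refreshment: Traps, Polynomial Rates and an Anomalous Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coordinate Sampler of Wu and Robert selects the next coordinate with probability proportional to the size of the corresponding partial derivative. We ask how long this rule can neglect a group of coordinates when there is no refreshment, and what this does to Monte Carlo estimates. For strongly log-concave targets with bounded Hessian, the answer depends on one integer. Let $k$ be the smallest codimension of a non-trivial coordinate subspace through the mode that is invariant under the gradient flow. If there is no such subspace, the sampler is geometrically ergodic. Otherwise, its distance to equilibrium is of exact order $t^{-k}$. The usual central limit theorem holds when $k\ge2$. When $k=1$, as for all product targets and all spherically symmetric targets, we prove a central limit theorem with normalisation $\sqrt{T\log T}$ and an explicit variance. In particular, the estimate of a second moment of the standard Gaussian distribution has infinite asymptotic variance in every dimension $d\ge2$.

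**Keywords:** Markov chain Monte Carlo · Piecewise deterministic Markov processes · Coordinate sampler · Non-standard central limit theorem

## 1 Introduction

Piecewise deterministic Markov processes (PDMPs) provide continuous-time, non-reversible Markov chain Monte Carlo algorithms. Most of them include a refreshment rate, and whether it can be set to zero depends on the algorithm. The Bouncy Particle Sampler is then reducible on the standard Gaussian distribution (Bouchard-Côté et al., 2018). The Zigzag sampler (ZS) of Bierkens et al. (2019a) remains geometrically ergodic and satisfies a central limit theorem (CLT) under mild conditions (Bierkens et al., 2019b). For ZS, additional velocity flips even increase the asymptotic variance (Bierkens and Duncan, 2017; Andrieu and Livingstone, 2021).

Less is known about the Coordinate Sampler (CS). Wu and Robert (2020) prove geometric ergodicity under positive refreshment, with a rate that must exceed a threshold when the tails are Gaussian. They report that refreshment often seems dispensable, and run three of their experiments without it. This *canonical* CS has the correct invariant distribution (Fearnhead et al., 2024, Theorem 5.1). Agrawal et al. (2025) show that it reaches the bulk of a log-concave target within $O(1)$ events in a low-temperature limit. We know of no convergence rate or CLT for it.

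In this article, we study a feature specific to CS. A coordinate whose partial derivative is small is rarely selected, and it does not move while it waits. If moving the other coordinates leaves that derivative small, the wait is long. We obtain three results. First, we identify exactly when this happens and find the resulting rate of convergence. Second, we derive the limit law of ergodic averages, which is anomalous for the most familiar test targets. Third, we show that on these targets the asymptotic variance diverges as the refreshment rate tends to zero.

Polynomial rates for PDMP samplers are known for heavy-tailed targets (Andrieu et al., 2021; Vasdekis and Roberts, 2022), whereas ours come from the centre of the distribution. Non-standard limit theorems caused by long sojourns occur in billiards (Bálint and Gouëzel, 2006), in kinetic models with degenerate collision rates (Jara et al., 2009; Basile, 2014), and for reversible chains with long holding times (Zhao et al., 2010; Longla et al., 2012). In our setting, the process keeps exploring the other coordinates during a sojourn, and several sojourns may overlap. We deal with this through a weighted Poincaré inequality for the chain of event positions, which turns out to be reversible.

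Section 2 recalls the algorithm. Section 3 states the results and compares CS with ZS. Section 4 works out examples, and Section 5 concludes. The proofs are in the supplementary material that follows.

## 2 Coordinate sampler

### 2.1 The process

Let $d\ge2$ and let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$. We write $U_i=\partial_iU$, $U_{ii}=\partial_i^2U$ and $|\nabla U|_1=\sum_i|U_i|$. For $S\subset\{1,\dots,d\}$, we put $x_S=(x_i)_{i\in S}$ and $\nabla_SU=(U_i)_{i\in S}$.

CS with refreshment rate $\gamma\ge0$ is the process $Z_t=(X_t,V_t)$ on $\mathbb R^d\times\mathcal V$, where $\mathcal V=\{\pm e_1,\dots,\pm e_d\}$, with the following characteristics.

1. **Deterministic dynamic:** $\dot X_t=V_t$ and $\dot V_t=0$.
2. **Event rate:** $\lambda(x,v)=\langle v,\nabla U(x)\rangle_++\gamma$.
3. **Transition dynamic:** at an event, the new velocity is $v'$ with probability $\lambda(x,-v')/\lambda(x)$, where $\lambda(x)=|\nabla U(x)|_1+2d\gamma$.

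Its transition kernel $P^t$ preserves $\rho=\pi\otimes\mathrm{Unif}(\mathcal V)$. **We take $\gamma=0$ unless stated otherwise.**

### 2.2 The embedded chain

Let $\tau_0<\tau_1<\cdots$ be the event times and $Y_n=X_{\tau_n}$. We call the motion between two events a *flight*. The new velocity does not depend on the old one, so $(Y_n)$ is a Markov chain, with kernel
$$K=\sum_{i=1}^dp_iK_i,\qquad p_i(x)=\frac{|U_i(x)|+2\gamma}{\lambda(x)}.$$
Here $K_i(x,\cdot)$ is the law of the end of a flight from $x$, given that it is parallel to $e_i$. Lemma 1 below shows that $K$ is reversible with respect to
$$\nu(dx)=\Lambda^{-1}\lambda(x)\pi(x)\,dx,\qquad \Lambda=\int\lambda(x)\pi(x)\,dx.$$

## 3 The canonical coordinate sampler

### 3.1 Theoretical properties

**Assumption.** Throughout, $U$ is $C^2$ and $mI\preceq\nabla^2U\preceq LI$ for some $0<m\le L<\infty$. Without loss of generality, the mode is at the origin and $U(0)=0$.

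**Definition.** A non-empty proper subset $S$ of $\{1,\dots,d\}$ is a *trap* if
$$\nabla_SU(x)=0\quad\text{whenever }x_S=0.$$
Equivalently, the subspace $\{x_S=0\}$ is invariant under the gradient flow. Let $k$ be the smallest cardinality of a trap, with $k=\infty$ if there is none. A state $(x,v)$ is *trapped* if $x_S=v_S=0$ for some trap $S$.

A process started from a trapped state stays in $\{x_S=0\}$ forever. These states form a null set, but they determine the rate of convergence from almost every other state.

**Theorem 1.** *For every non-trapped state $z$, $\|P^t(z,\cdot)-\rho\|_{\rm TV}\to0$. Moreover, there are constants $c,C\in(0,\infty)$, depending only on $U$, such that the following hold.*

*(i) If $k=\infty$, then for all $z=(x,v)$ and $t\ge0$,*
$$\|P^t(z,\cdot)-\rho\|_{\rm TV}\le Ce^{U(x)/2}e^{-ct}.$$

*(ii) If $k<\infty$, then for $\rho$-almost every $z$ and all sufficiently large $t$,*
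$$c\,t^{-k}\le\|P^t(z,\cdot)-\rho\|_{\rm TV}\le C\,t^{-k}.$$

Now let $g:\mathbb R^d\to\mathbb R$ be continuous with at most polynomial growth, and put $\bar g=g-\pi(g)$. Let $J$ be the set of indices $i$ such that $\{i\}$ is a trap, and let $H_i=\{x:x_i=0\}$. Integrating against Lebesgue measure on $H_i$, define
$$a_i=\int_{H_i}U_{ii}\,\pi,\qquad b_i=\int_{H_i}\bar g\,\pi,\qquad \sigma^2(g)=\frac{4(d-1)^2}{d}\sum_{i\in J}\frac{b_i^2}{a_i}.\tag{1}$$
Below, $\beta$ is a standard Brownian motion and $\Rightarrow$ denotes weak convergence of processes, for the topology of locally uniform convergence.

**Theorem 2.** *Start the sampler from any non-trapped state, and let $T\to\infty$.*

*(i) If $2\le k\le\infty$, there is a constant $s(g)\in[0,\infty)$ such that*
$$\Big(\frac1{\sqrt T}\int_0^{Tt}\bar g(X_u)\,du\Big)_{t\ge0}\Rightarrow s(g)\,\beta.$$

*(ii) If $k=1$, then*
$$\Big(\frac1{\sqrt{T\log T}}\int_0^{Tt}\bar g(X_u)\,du\Big)_{t\ge0}\Rightarrow\sigma(g)\,\beta.$$

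Thus the usual CLT fails as soon as $\pi(g\mid x_i=0)\ne\pi(g)$ for some $i\in J$. A small positive refreshment rate restores it, but with a large variance.

**Theorem 3.** *Let $\gamma\in(0,1]$ and start the embedded chain from $\nu$. Then $T^{-1/2}\int_0^T\bar g(X_u)\,du$ converges in law to $\mathcal N(0,s_\gamma^2(g))$ for some finite $s^2_\gamma(g)$, and*
$$\liminf_{\gamma\downarrow0}\frac{s_\gamma^2(g)}{\log(1/\gamma)}\ge2\sigma^2(g).$$

### 3.2 An informal comparison with the Zigzag sampler

Consider the standard Gaussian distribution. A flight along $e_1$ ends with $|x_1|<r$ with probability about $r^2/2$. The first coordinate then waits for a time of order at least $1/r$. The waiting time therefore has a tail of order $t^{-2}$, and its variance diverges logarithmically. For a trap of size $k$, waits of length $t$ occur in the set $\{|x_S|\lesssim1/t\}$, whose mass is of order $t^{-k}$.

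ZS moves all coordinates at all times and has no such waits. Under our assumption, with $U\in C^3$, the canonical ZS is geometrically ergodic and satisfies the usual CLT (Bierkens et al., 2019b, Theorems 2 and 3). Wu and Robert (2020) argue informally that CS gains a factor of order $d$ over ZS. When $\sigma(g)>0$, Theorem 2 reverses this ranking in the long run, whatever the fixed costs per event: the error of CS is of order $\sqrt{\log T/T}$, against $1/\sqrt T$ for ZS.

## 4 Examples

**Multivariate Gaussian distributions.** If $U(x)=x^\top Ax/2$, then $S$ is a trap exactly when $A_{ij}=0$ for all $i\in S$ and $j\notin S$. Hence the canonical CS is geometrically ergodic if and only if the graph of the precision matrix is connected. Otherwise, $k$ is the size of its smallest connected component. The graphs of the benchmarks MVN1 and MVN2 of Wu and Robert (2020) are a complete graph and a path, so Theorem 1(i) covers both experiments.

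**Standard Gaussian distribution.** Here $J=\{1,\dots,d\}$, and (1) gives
$$\frac1{\sqrt{T\log T}}\int_0^T(X_{u,1}^2-1)\,du\ \longrightarrow\ \mathcal N\Big(0,\frac{4(d-1)^2}{d\sqrt{2\pi}}\Big)\quad\text{in law}.$$
On the other hand, $\sigma(x_1)=0$, so the logarithmic term is absent from the averages of the coordinates themselves.

**Product distributions.** If $\pi=\bigotimes_i\pi_i$, every singleton is a trap. For $g(x)=x_1$,
$$\sigma^2(g)=\frac{4(d-1)^2}{d}\,\frac{\pi_1(0)}{U_{11}(0)}\,\pi(x_1)^2.$$
The usual CLT thus fails for the mean of any marginal whose mean and mode differ.

**Symmetric distributions.** If $U$ is even in one coordinate $x_i$, then $\{i\}$ is a trap, however strongly the coordinates depend on each other. In particular, $k=1$ for a spherically symmetric target in every orthonormal basis.

## 5 Conclusion

For smooth strongly log-concave targets, the canonical CS is geometrically ergodic exactly when there is no trap, and its Monte Carlo error is anomalous when a single coordinate forms a trap and $\sigma(g)>0$. Traps are special, but preconditioning can create them. Exactly whitening MVN1 or MVN2 turns a geometrically ergodic sampler into one that converges at rate $1/t$. Some refreshment should therefore be kept after preconditioning.

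We have not tracked the dependence of $c$ and $C$ on the dimension, proved an upper bound matching Theorem 3, or found the exact order of the fluctuations when $k=1$ and $\sigma(g)=0$. It would also be interesting to allow $U_{ii}$ to vanish on $H_i$, where we expect stable limit laws.

---

# Supplementary material

The constants $c,C>0$ may change from line to line. Under $\mathbb P_{x,v}$ the process starts from $(x,v)$. Under $\mathbb P_x$, for $x\ne0$, it starts with an event at $x$ at time $\tau_0=0$, and $\mathbb P_\nu=\int\mathbb P_x\,\nu(dx)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and $\mathcal E(f)=\langle f,(I-K)f\rangle$.

## 6 Proof of Theorem 1

We need six lemmas. The first is analogous to the reversibility of the collision chain of a stochastic billiard (Comets et al., 2009).

**Lemma 1.** *Let $\gamma\ge0$ and let $\ell$ be a line parallel to $e_i$.*

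*(a) On $\ell$, the kernel $K_i$ is reversible for $(|U_i|+2\gamma)\pi\,dx_i$.*

*(b) For $v=\pm e_i$ and $f\ge0$,*
$$\int_\ell\pi(x)\lambda(x,-v)\,\mathbb E_{x,v}\Big[\int_0^{\tau_0}f(X_t)\,dt\Big]dx_i=\int_\ell f\pi\,dx_i.$$

*(c) Let $F=\{y:y_S=x_S\}$, where $S$ may be empty. Suppose that, for every $j\notin S$, a function $u$ satisfies $u(y')=u(y)$ for a.e. $y\in F$ and $K_j(y,\cdot)$-a.e. $y'$. Then $u$ is a.e. constant on $F$.*

**Proof.** Since $\lambda(x,v)-\lambda(x,-v)=\langle v,\nabla U(x)\rangle$, we have, for $y=x+tv$,
$$\pi(x)\,e^{-\int_0^t\lambda(x+sv,v)ds}=\pi(y)\,e^{-\int_0^t\lambda(y-sv,-v)ds}.$$
Multiplying by $\lambda(x,-v)\lambda(y,v)$ gives (a). For (b), multiply by $\lambda(x,-v)f(y)$ and integrate first over $t$, with $y$ fixed. The right side contains the density of the first event time from $(y,-v)$, which integrates to one.

For (c), note that $K_j(y,\cdot)$ has a positive density on the whole half-line beyond the minimiser of $U$ on $y+\mathbb Re_j$. Hence $u$ is a.e. constant on almost every line of $F$ in each coordinate direction. By Fubini's theorem it is a.e. constant. ∎

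In particular, $K$ is reversible and ergodic for $\nu$, and
$$\mathbb E_\nu\int_0^{\tau_1}f(Z_t)\,dt=\frac{2d}\Lambda\,\rho(f).\tag{2}$$

Now take $\gamma=0$. Consider a flight from $x$ along $e_i$, and let $\hat x$ minimise $U$ on its line. The flight passes $\hat x$ and stops at the point $y$ where $U(y)=U(\hat x)+E$, with $E$ a standard exponential variable. The overshoot $s=|y-\hat x|$ has density $q_i(x,s)=|U_i(y)|e^{U(\hat x)-U(y)}$, and
$$ms\,e^{-Ls^2/2}\le q_i(x,s)\le Ls\,e^{-ms^2/2}.\tag{3}$$

The next estimate is a drift condition at event times, in the spirit of Agrawal et al. (2025).

**Lemma 2.** *Let $W=e^{U/2}$. For some $C_0\ge1$,*
$$\mathbb E_x[e^{\tau_1}W(Y_1)]\le\frac{C_0W(x)}{1+|x|},\qquad \mathbb E_{x,v}[e^{\tau_0}W(Y_0)]\le C_0W(x).$$
*Moreover, $\mathbb P_x(\tau_{\lceil Ct\rceil}\le t)\le e^{-t}$ for some $C$ and all $x,t$.*

**Proof.** We have $|x-\hat x|\le|U_i(x)|/m$, $U(x)-U(\hat x)\ge U_i(x)^2/(2L)$ and $s\le\sqrt{2E/m}$. Hence
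$$\mathbb E_x[e^{\tau_1}W(Y_1)]\le CW(x)\sum_ip_i\,e^{|U_i|/m-U_i^2/(4L)}\le CW(x)\min\{1,|\nabla U(x)|_1^{-1}\},$$
and $|\nabla U(x)|_1\ge m|x|$. The same estimates apply from $(x,v)$ when $v$ points downhill. Otherwise, $U(Y_0)=U(x)+E$ and $\tau_0\le\sqrt{2E/m}$. The last claim is Chernoff's bound, since flight lengths dominate independent copies of $\sqrt{2E/L}$. ∎

The chain $K$ may be periodic, so we group the flights into *blocks*. Each block contains an independent $\mathrm{Binomial}(2d,1/2)$ number of flights. The end positions of the blocks form a chain with kernel $M=((I+K)/2)^{2d}$. By the spectral theorem,
$$\langle f,(I-M)f\rangle\le d\,\mathcal E(f),\qquad \|f\|^2-\|Mf\|^2\ge\tfrac12\mathcal E(f).\tag{4}$$

**Lemma 3.** *There are a closed cube $B$ on which no $U_i$ vanishes, a bounded interval $I_0\subset(0,\infty)$ and $\varepsilon\in(0,1)$ with the following property. Let $\mu=\nu(\cdot\mid B)$. For every $x\in B$, the joint law of the end position and duration of a block started at $x$ dominates $\varepsilon\,\mu\otimes\mathrm{Unif}(I_0)$.*

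**Proof.** The set $\{U_i=0\}$ meets each line parallel to $e_i$ once, so it is closed and null. Take a small cube $B$ avoiding these sets. For each $i$, fix a closed unit interval $J_i$ such that replacing the $i$-th coordinate of any point of $B$ by any element of $J_i$ strictly reverses the sign of $U_i$.

Consider the following $2d$ flights. For $i=1,\dots,d$ in turn, move coordinate $i$ from $x_i$ to some $s_i\in J_i$, and then back to $y_i$, where $y\in B$. By (3) and compactness, the density of $(s,y)$ is bounded below on $\prod_iJ_i\times B$, uniformly in $x\in B$.

The duration is $\sum_i\pm(2s_i-x_i-y_i)$, with fixed signs. For uniform $s$, the density of $\sum_i\pm2s_i$ is bounded below on a unit interval. The remaining term varies by less than $1/2$ if $B$ is small enough. The claim follows, since $\mu$ has a bounded density. ∎

Define
$$w(x)=\min\{1,\ |x|,\ |x_S|:S\text{ a trap}\}.$$
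The next lemma is a path comparison in the manner of Diaconis and Stroock (1991). Its point is that only one factor $w$ is lost, even when $x$ is close to several traps.

**Lemma 4.** *Let $D=[-R,R]^d$. For every sufficiently large $R$, the following hold, with constants depending on $R$.*

*(a) For all $f\in L^2(\nu)$, $\int_Dwf^2dx\le C\big(\mathcal E(f)+\int_Bf^2d\nu\big)$.*

*(b) If $k=\infty$, then $M^{n_1}(x,B)\ge c$ for all $x\in D\setminus\{0\}$, where $n_1=d(d+1)/2$.*

**Proof.** Take $R$ so large that $B\subset D$, and that for every non-empty proper $S$ which is not a trap, $D$ contains a point with $y_S=0$ and $\nabla_SU(y)\ne0$.

*Step 1: single moves.* For $x\in D\setminus\{0\}$,
$$(K+K^2)(x,dy)\ge c\sum_ip_i(x)\,|U_i(y)|\,\mathbf 1_D(y)\,dy_i\,\delta_{x_{-i}}(dy_{-i}).\tag{5}$$
If $y$ lies beyond $\hat x$, this follows from the formula for $q_i$. Otherwise, first overshoot $\hat x$ by some $s\in[1,2]$, and then select coordinate $i$ again. Both steps have probability bounded below, and the formula for $q_i$ then applies.

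*Step 2: releasing a new coordinate.* For a non-empty proper $S$, put $w_S(x)=|x_S|$ if $S$ is a trap, and $w_S(x)=1$ otherwise. Let $\xi$ be uniform on $[-R,R]^{S^c}$. We claim that for every $x\in D$ there is $j\in S$ with
$$\mathbb P\big(|U_j(x_S,\xi)|\ge c\,w_S(x)\big)\ge c.\tag{6}$$
If $S$ is a trap, strong convexity gives $x_S\cdot\nabla_SU(x_S,\xi)\ge m|x_S|^2$ for every $\xi$, and (6) follows.

If $S$ is not a trap, the map $\xi\mapsto\nabla_SU(x_S,\xi)$ does not vanish identically on the cube. For $x_S=0$ this is the choice of $R$. For $x_S\ne0$ it follows from $x_S\cdot\nabla_SU(x_S,0)\ge m|x_S|^2$. By continuity and compactness, $\mathbb E|\nabla_SU(x_S,\xi)|\ge c$. Since $\nabla U$ is bounded on $D$, (6) follows again.

*Step 3: a random path.* Given $x$, order the coordinates as follows, breaking ties by the smallest index. Let $i_1$ maximise $|U_i(x)|$, so that $p_{i_1}(x)\ge1/d$ and $|U_{i_1}(x)|\ge cw(x)$. For $l\ge2$, let $i_l$ satisfy (6) with $S=\{i_1,\dots,i_{l-1}\}^c$.

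Build a path $x=x^0,x^1,\dots,x^{n_1}$ in $d$ stages. In stage $l$, replace coordinate $i_l$, and then coordinates $i_1,\dots,i_{l-1}$, one at a time, by fresh uniform variables on $[-R,R]$. Call the path *good* if:

1. for each $l\ge2$, the event in (6) holds at the start of stage $l$;
2. $x^{n_1}\in B$;
3. each move of a coordinate $i$ has $|U_i|\ge\eta$ at its arrival point, and also at its departure point unless it opens a stage.

The $d$ events in conditions 1 and 2 depend on the variables of different stages. They are independent, so their intersection has probability at least some $c_1>0$.

At each point in condition 3, coordinate $i$ is uniform and independent of the others. Since $U_{ii}\ge m$, each requirement fails with probability at most $\eta/(mR)$. For a small fixed $\eta$, the path is therefore good with probability at least $c_1/2$, uniformly in $x$.

*Step 4: conclusion.* If $k=\infty$, every move of a good path has $p_i(x^{j-1})|U_i(x^j)|\ge c$. Then (5) and $M\ge c(K+K^2)$ give (b).

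In general, every move of a good path has $w(x)\le C|U_i(x^{j-1})U_i(x^j)|$. Write $i(j)$ for the coordinate changed by move $j$. Telescoping along good paths gives
$$w(x)f(x)^2\le C\,\mathbb E\Big[\sum_j|U_{i(j)}(x^{j-1})U_{i(j)}(x^j)|\big(f(x^j)-f(x^{j-1})\big)^2+(\mathbf 1_Bf^2)(x^{n_1})\Big].$$
Bound the right side by its sum over all $d!$ orderings, and integrate over $x\in D$. For a fixed ordering and uniform $x$, each $x^j$ is uniform on $D$, and $x^{j+1}$ is obtained from it by resampling one coordinate. Since $p_i\,d\nu\ge c|U_i|\,dx$ on $D$, part (a) follows from (5) and $\langle f,(I-K^2)f\rangle\le2\mathcal E(f)$. ∎

**Lemma 5 (weighted Poincaré inequality).** *For all $f\in L^2(\nu)$,*
$$\int w\,(f-\mu(f))^2d\nu\le C\,\mathcal E(f).$$

**Proof.** Assume $\mu(f)=0$. Lemma 3 and (4) give $\varepsilon\int_Bf^2d\nu\le2d\,\mathcal E(f)$. By Lemma 4,
$$\int_Dwf^2dx\le C\mathcal E(f).\tag{7}$$

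For the tails we adapt the Lyapunov argument of Bakry et al. (2008). Reversibility and the inequality $2h(x)h(y)\le h(x)^2W(y)/W(x)+h(y)^2W(x)/W(y)$ give
$$\int h^2\,(1-KW/W)\,d\nu\le\mathcal E(h).\tag{8}$$
Fix $R\ge2C_0$ large enough for Lemma 4. Let $w_\delta=\min(w,\delta)$ with $\delta\in(0,1)$, and apply (8) to $h=f\sqrt{w_\delta}$. With Lemma 2, this yields
$$\frac12\int w_\delta f^2d\nu\le2\mathcal E(f)+\int\Gamma f^2d\nu+C_0\int_Dw_\delta f^2d\nu,\tag{9}$$
where $\Gamma(x)=\mathbb E_x\big[(\sqrt{w_\delta(Y_1)}-\sqrt{w_\delta(x)})^2\big]$.

If $w_\delta$ decreases over the flight, the moving coordinate lands in $(-\delta,\delta)$. By (3) this has probability at most $C\delta$, and the squared difference is at most $w_\delta(x)$.

If $w_\delta$ increases, then $w_\delta(x)=|x_S|$, where $S$ is a trap or the full index set, and the moving coordinate belongs to $S$. Since $|\nabla_SU(x)|\le L|x_S|$, this has probability at most $Cw_\delta(x)/|x|$. The squared difference is then at most $\delta$.

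Hence $\Gamma\le C\delta w_\delta(1+1/|x|)$, with $C$ independent of $\delta$. Choose $\delta$ so that $\Gamma\le w_\delta/4$ outside $D$, and absorb this part into the left side of (9). On $D$, the density of $\nu$ is at most $C|x|$, so (7) bounds the remaining terms. Finally, $w_\delta\ge\delta w$. ∎

We now apply the splitting of Nummelin (1978). Each block started in $B$ is declared *successful* with probability $\varepsilon$. In that case its end position and duration are drawn from $\mu\otimes\mathrm{Unif}(I_0)$, and otherwise from the residual law. The path within the block is then drawn from its conditional law.

Let $N$ be the index of the first successful block, and let $\zeta_1<\zeta_2<\cdots$ be the times at which successful blocks end. The process after $\zeta_j$ has law $\mathbb P_\mu$ and is independent of $(\zeta_1,\dots,\zeta_j)$. Moreover,
$$\mathbb P_x(N>n)=M_0^n1(x),\qquad\text{where }M_0f=Mf-\varepsilon\mathbf 1_B\,\mu(f).$$
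The sub-Markov operator $M_0$ is self-adjoint in $L^2(\nu)$.

**Lemma 6.** *(a) If $k=\infty$, then $\mathbb P_\mu(\zeta_1>t)\le Ce^{-ct}$ and $\mathbb P_{x,v}(\zeta_1>t)\le CW(x)e^{-ct}$.*

*(b) If $k<\infty$, then $\mathbb P_\mu(\zeta_1>t)\le Ct^{-k-1}$, and $\mathbb P_{x,v}(\zeta_1>t)=o(t^{-k})$ for $\rho$-a.e. $(x,v)$.*

*(c) From every non-trapped state, $\zeta_1$ is almost surely finite.*

**Proof.** By Lemma 2,
$$\mathbb P_{x,v}(\zeta_1>t)\le\mathbb P_{x,v}(N>n)+W(x)\,C_0^{2dn+1}e^{-t},$$
and similarly under $\mathbb P_\mu$. Taking $n=\lfloor ct\rfloor$ with $c$ small, it suffices to prove the bounds for $N$.

(a) Lemma 2 gives $M^nW\le qW+b$ for all $n\ge1$, with fixed $q<1$ and $b<\infty$. Choose $R$ so that $b\le(1-q)W/2$ outside $D$. Lemma 4(b) gives $M_0^{n_1+1}1\le1-c\mathbf 1_D$. As in Hairer and Mattingly (2011), these bounds combine to give
$$M_0^{n_1+1}(1+\theta W)\le q'(1+\theta W)$$
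for a small $\theta>0$ and some $q'<1$. Iterating proves (a).

(b) We use the iteration associated with weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022). Let $f=M_0^n1\in[0,1]$ and $A_n=\|f\|^2=\mathbb P_\nu(N>2n)$. Both terms of $Mf=M_0f+\varepsilon\mathbf 1_B\mu(f)$ are non-negative. Hence (4) and Lemma 5 give
$$A_n-A_{n+1}\ge\tfrac12\mathcal E(f)+\varepsilon^2\nu(B)\mu(f)^2\ge c\int wf^2d\nu.$$
The Gaussian decay of $\nu$ implies $\nu(w<r)\le Cr^k$ for $r\le1$, where we may take $C\ge1$. So the last integral is at least $r(A_n-Cr^k)$. Taking $r=(A_n/2C)^{1/k}$ yields $A_n-A_{n+1}\ge cA_n^{1+1/k}$, and therefore $A_n\le Cn^{-k}$.

By self-adjointness,
$$\mathbb P_\nu(N=n+1)=\varepsilon\langle1,M_0^n\mathbf 1_B\rangle=\varepsilon\nu(B)\,\mathbb P_\mu(N>n).$$
Thus $\sum_{j\ge n}\mathbb P_\mu(N>j)\le Cn^{-k}$. The terms decrease, so $\mathbb P_\mu(N>n)\le Cn^{-k-1}$.

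Put $\chi(x)=\mathbb E_xN^{k+1/2}$. Then $\mu(\chi)<\infty$ and $M_0\chi\le\chi$, so $\chi$ is finite $\mu M_0^n$-a.e. for every $n$. The measure $\sum_n\mu M_0^n$ has $\nu$-density $\mathbb P_x(N<\infty)/(\varepsilon\nu(B))$, which is positive a.e. Hence $\chi$ is finite a.e. So is $K\chi$, because $cK\chi\le M\chi\le\chi+\mu(\chi)$.

It follows that $\chi|U_i|\pi$ is integrable on almost every line parallel to $e_i$. Under $\mathbb P_{x,\pm e_i}$, the density of $Y_0$ on the line through $x$ is at most a multiple of $|U_i|\pi$. So $\mathbb E_{x,v}N^{k+1/2}<\infty$ for a.e. $(x,v)$, which proves (b).

(c) By (a) and (b), $\mathbb P_x(N<\infty)=1$ for a.e. $x$. Once every coordinate has moved, the position at the end of a block has an absolutely continuous law. It therefore suffices to show that every coordinate eventually moves. From a non-trapped state, $w(Y_0)>0$ almost surely, so we may work under $\mathbb P_x$ with $w(x)>0$.

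Fix a non-empty proper $S$ and let $F=\{y:y_S=x_S\}$. Either $x_S\neq0$ or $S$ is not a trap, so, as in Step 2 above, $\nabla_SU$ does not vanish identically on $F$. Let $u(y)$ be the probability, from $y\in F$, that no coordinate in $S$ ever moves. Then $u=\sum_{i\notin S}p_iK_iu$. Multiplying by $u|\nabla U|_1\pi$ and using Lemma 1(a), we get
$$\sum_{i\in S}\int_F|U_i|u^2\pi+\frac12\sum_{i\notin S}\int_F|U_i(y)|\pi(y)\int(u(y)-u(y'))^2K_i(y,dy')\,dy=0.$$
By Lemma 1(c), $u$ is a.e. constant on $F$, and the first sum forces this constant to be zero.

If all coordinates outside $S$ have moved and none in $S$ has, the law of the position is absolutely continuous on $F$. Hence the probability that $S$ is exactly the set of coordinates that never move is zero. ∎

**Proof of Theorem 1.** *Upper bounds.* Let $\bar F(t)=\mathbb P_\mu(\zeta_1>t)$ and $\Phi(t)=\sum_{j\ge0}\bar F(t+j)$. The cycle length has a finite mean and a density. We use two facts about the residual lifetime of the zero-delayed renewal process.

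- Its tail is at most $C\Phi$ at every time, because the renewal measure of unit intervals is bounded. The stationary residual lifetime satisfies the same bound.
- For a spread-out cycle law with finite mean, there are $A,\delta>0$ such that, at every time beyond $A$, its law dominates $\delta$ times a fixed uniform law (Asmussen, 2003, Section VII.2).

We couple the zero-delayed and stationary renewal processes as in that section. Put $t_0=0$ and $t_{n+1}=t_n+\ell_n$, where $\ell_n$ is $A$ plus the larger of the two residual lifetimes at $t_n$. At each $t_n$ with $n\ge1$, the residual lifetimes can be made equal with conditional probability at least $\delta$. Let $G$ be the first round at which they agree.

The two processes then share their renewals from a time $\zeta^*\le\sum_{n\le G}\ell_n$. Given the earlier rounds, $\ell_n-A$ has tail at most $C\Phi$.

If $k<\infty$, then $\Phi(t)\le Ct^{-k}$, and
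$$\mathbb P(\zeta^*>t)\le\sum_{n\ge0}\mathbb P\Big(G\ge n,\ \ell_n>\frac t{2(n+1)^2}\Big)\le Ct^{-k}\sum_{n\ge0}(1-\delta)^{(n-1)_+}(n+1)^{2k}\le Ct^{-k}.$$
If $k=\infty$, then $\mathbb P(\zeta^*>t)\le(1-\delta)^n+C^{n+1}e^{-ct}$ for every $n$, so this probability decays exponentially.

By the renewal equation, the law of $Z_t$ under $\mathbb P_\mu$ is the image of the law of the age at time $t$ under the kernel $a\mapsto\mathbb P_\mu(Z_a\in\cdot\mid\zeta_1>a)$. The coupled ages agree after $\zeta^*$. So the law of $Z_t$ is within $\mathbb P(\zeta^*>t)$ of a fixed probability measure, which is $\rho$ by (2) and the ergodic theorem. Finally,
$$\|P^t(z,\cdot)-\rho\|_{\rm TV}\le\mathbb P_z(\zeta_1>t/2)+\sup_{s\ge t/2}\|\mathbb P_\mu(Z_s\in\cdot)-\rho\|_{\rm TV}.$$
With Lemma 6, this proves convergence from non-trapped states and both upper bounds.

*Lower bound.* Let $S$ be a trap of size $k$, and let $\mathcal A_r=\{(x,v):|x_S|\le r,\ v_S=0\}$. For small $r$, we have $\rho(\mathcal A_r)\ge cr^k$ and $|x_S|>r$ on $B$.

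To enter $\mathcal A_r$ from $B$, some flight along a coordinate in $S$ must end in $\{|x_S|\le r\}$. By reversibility, a given flight does so with $\mathbb P_\nu$-probability
$$\Lambda^{-1}\int_{|x_S|\le r}\sum_{i\in S}|U_i|\,\pi\,dx\le Cr^{k+1}.$$
Since $\mu\le C\nu$, the last claim of Lemma 2 gives, for $t\ge1$,
$$P^t(z,\mathcal A_r)\le\mathbb P_z(\zeta_1>t)+Ctr^{k+1}+e^{-t}.$$
Take $r=\theta/t$ with $\theta$ small and fixed. By Lemma 6(b), for a.e. $z$,
$$\rho(\mathcal A_r)-P^t(z,\mathcal A_r)\ge\big(c\theta^k-C\theta^{k+1}-o(1)\big)t^{-k}.$$
This proves the lower bound. ∎

## 7 Proof of Theorem 2

We work under $\mathbb P_\nu$ until the last step. Let $\mathcal C$ be the space of functions that are continuous on $\mathbb R^d\setminus\{0\}$ and bounded by a polynomial.

If $f$ is continuous off the origin and $|f(x)|\le C(|x|^{-1}+|x|^a)$, then $Kf\in\mathcal C$. Indeed, a flight with overshoot $s$ ends at a point $y$ with $ms/L\le|y|\le C|x|+s$. By (3) and dominated convergence, $K_if$ is polynomially bounded and continuous on $\{U_i\ne0\}$. The factor $p_i$ is continuous off the origin and vanishes on $\{U_i=0\}$.

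For $i\in J$, let $\nu_i$ be the finite measure on $H_i$ with density $\Lambda^{-1}|\nabla U|_1\pi$. Since $p_i=0$ on $H_i$, Lemma 1 shows that $K$ restricts to a reversible ergodic kernel on $(H_i,\nu_i)$. Write
$$\Sigma_n^*(\psi)=\max_{l\le n}\Big|\sum_{j<l}\psi(Y_j)\Big|.$$

**Lemma 7.** *If $\psi\in\mathcal C$ and $\nu(\psi)=0$, then*
$$\mathbb E_\nu\big[\Sigma_n^*(\psi)^2\big]\le Cn\int\frac{\psi^2}{w+1/n}\,d\nu.$$

**Proof.** Let $u=(n^{-1}+I-K)^{-1}\psi$ and $A=\langle\psi,u\rangle=\mathcal E(u)+\|u\|^2/n$. Lemma 5 and $|\mu(u)|\le C\|u\|$ give $\int(w+1/n)(u-\mu(u))^2d\nu\le CA$. Since $A=\langle\psi,u-\mu(u)\rangle$, the Cauchy–Schwarz inequality yields
$$A\le C\int\frac{\psi^2}{w+1/n}\,d\nu.$$

Now $\psi=u/n+f$, where $f=(I-K)u$, and $\mathbb E_\nu[\Sigma_n^*(u/n)^2]\le\|u\|^2\le nA$. For $f$ we use the forward–backward decomposition of Lyons and Zheng (1988):
$$f(Y_j)+f(Y_{j+1})=[u(Y_{j+1})-Ku(Y_j)]+[u(Y_j)-Ku(Y_{j+1})].$$
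The brackets are forward and backward martingale differences, each with variance at most $2\mathcal E(u)$. Also $\mathbb E_\nu\max_{l\le n}f(Y_l)^2\le2(n+1)\mathcal E(u)$. Doob's inequality gives $\mathbb E_\nu[\Sigma_n^*(f)^2]\le CnA$. ∎

**Lemma 8.** *Let $k=1$ and $\psi\in\mathcal C$. If $\nu(\psi)=0$ and $\nu_i(\psi)=0$ for all $i\in J$, then $\Sigma_n^*(\psi)/\sqrt{n\log n}\to0$ in probability.*

**Proof.** The function $1/|x_S|$ is locally integrable when $|S|\ge2$. So only the singleton traps contribute a divergent term in Lemma 7. For every $\psi'\in\mathcal C$ with $\nu(\psi')=0$, we obtain
$$\limsup_n\frac{\mathbb E_\nu[\Sigma_n^*(\psi')^2]}{n\log n}\le C\sum_{i\in J}\nu_i(\psi'^2),\tag{10}$$
with $C$ independent of $\psi'$.

By ergodicity and self-adjointness, the range of $I-K$ is dense among the centred functions of $L^2(\nu_i)$. The measures $\nu_i$ are mutually singular, and $C_c(\mathbb R^d)$ is dense in $L^2(\sum_i\nu_i)$, where $K$ is a contraction. We can therefore choose $u\in C_c(\mathbb R^d)$ so that the right side of (10) is arbitrarily small for $\psi'=\psi-(I-K)u$.

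The sums of $(I-K)u$ differ by a bounded term from a martingale with bounded increments. Hence $\Sigma_n^*((I-K)u)=O_{\mathbb P}(\sqrt n)$, and the claim follows. ∎

It remains to treat one explicit function for each hyperplane. For $i\in J$, the minimiser $\hat x$ along $e_i$ is the projection $x^{(i)}$ of $x$ onto $H_i$. Put
$$h_i(x)=\frac1{|x_i|},\qquad\phi_i=h_i-Kh_i=p_i\,(h_i-K_ih_i).$$
By (3), $K_ih_i$ is bounded. Moreover, $|U_i(x)|/|x_i|$ is at most $L$ and extends continuously to $H_i$ with value $U_{ii}$. So $\phi_i$ extends continuously to $\mathbb R^d\setminus\{0\}$, equals $U_{ii}/|\nabla U|_1$ on $H_i$, and is bounded by $C(1+1/|x|)$. In particular, $\phi_i\in L^2(\nu)$ and $K\phi_i\in\mathcal C$.

By Lemma 1(a), the integral of $\phi_i|\nabla U|_1\pi$ along any line parallel to $e_i$ vanishes. Hence
$$\nu(\phi_i)=0,\qquad\nu_j(\phi_i)=\frac{a_i}\Lambda\,\mathbf 1_{\{i=j\}}\quad(i,j\in J).\tag{11}$$

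**Lemma 9.** *For real numbers $(\alpha_i)_{i\in J}$ and $\phi=\sum_i\alpha_i\phi_i$,*
$$\Big(\frac1{\sqrt{n\log n}}\sum_{j<nt}\phi(Y_j)\Big)_{t\ge0}\Rightarrow\Big(\frac2\Lambda\sum_{i\in J}\alpha_i^2a_i\Big)^{1/2}\beta.$$

**Proof.** Let $h=\sum_i\alpha_ih_i$. The variables $D_j=h(Y_{j+1})-h(Y_j)+\phi(Y_j)$ are martingale differences. Let $\xi_j^i=h_i(Y_{j+1})^2$ if the flight from $Y_j$ is parallel to $e_i$, and $\xi_j^i=0$ otherwise. By (3),
$$\mathbb P(\xi_j^i>t\mid Y_j)\le C/t.$$
By reversibility, the value of $h_i^2$ at the start of such a flight satisfies the same unconditional bound. Thus $\mathbb P(|D_j|>t)\le C/t^2$, and
$$\mathbb E\max_{j<n}|D_j|\le C\sqrt n,\qquad\max_{j\le n}h_i(Y_j)=O_{\mathbb P}(\sqrt n).\tag{12}$$
The second bound holds because $h_i(Y_j)^2$ equals either $h_i(Y_0)^2$ or an earlier $\xi_l^i$.

We next prove a weak law for the $\xi_j^i$. Truncate them at $t_n=n\log\log n$. With probability tending to one, this changes none of the first $n$ terms. Each truncated term has second moment at most $Ct_n$. Their sum therefore differs from the sum of their conditional means by $O_{\mathbb P}(\sqrt{nt_n})=o_{\mathbb P}(n\log n)$.

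The conditional mean at $Y_j=x$ is
$$p_i(x)\int_{t_n^{-1/2}}^\infty s^{-2}q_i(x,s)\,ds.$$
Since $q_i(x,s)/s\to U_{ii}(x^{(i)})$ as $s\to0$, this quantity divided by $\log n$ converges to $\frac12p_i(x)U_{ii}(x^{(i)})$. By (3) the convergence is bounded, so it also holds in $L^1(\nu)$. The ergodic theorem and the identity $\int|U_i|\pi\,dx_i=2\pi(x^{(i)})$ now give
$$\frac1{n\log n}\sum_{j<n}\xi_j^i\longrightarrow\frac12\int p_i(x)U_{ii}(x^{(i)})\,\nu(dx)=\frac{a_i}\Lambda\quad\text{in probability}.$$

Each flight changes at most one $h_i$. Expand the squared increment of $h_i$ over a flight along $e_i$. The cross term has finite mean, because $\nu(p_ih_iK_ih_i)<\infty$. The starting value of $h_i$ is its value at the end of the previous flight along $e_i$. Using (12) for the boundary terms, we get
$$\sum_{j<n}\big(h(Y_{j+1})-h(Y_j)\big)^2=2\sum_i\alpha_i^2\sum_{j<n}\xi_j^i+O_{\mathbb P}(n).$$
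Since $\sum_{j<n}\phi(Y_j)^2=O_{\mathbb P}(n)$, it follows that
$$\frac1{n\log n}\sum_{j<nt}D_j^2\longrightarrow\frac{2t}\Lambda\sum_i\alpha_i^2a_i\quad\text{in probability}.$$

A sequence of martingales started at zero converges to $\kappa\beta$ if its largest jump on each bounded interval tends to zero in $L^1$ and its quadratic variation tends to $\kappa^2t$ in probability (Ethier and Kurtz, 1986, Theorem 7.1.4). By (12), this applies to the normalised sums of the $D_j$, and the telescoping term in $h$ is negligible. ∎

**Proof of Theorem 2.** Let $G_j=\int_{\tau_j}^{\tau_{j+1}}\bar g(X_t)\,dt$ and $\psi(x)=\mathbb E_xG_0$. The continuity argument at the start of this section shows that $\psi\in\mathcal C$. The variables $G_j-\psi(Y_j)$ are stationary square-integrable martingale differences. By Lemma 1(b),
$$\nu(\psi)=0,\qquad\nu_i(\psi)=2(d-1)b_i/\Lambda\quad(i\in J).$$

*Case $k\ge2$.* Here $\int\psi^2w^{-1}d\nu<\infty$, so Lemma 5 gives $\langle\psi,f\rangle^2\le C\mathcal E(f)$ for all $f\in L^2(\nu)$. For a reversible ergodic chain, this condition implies that $\sum_{j<l}\psi(Y_j)$ is a martingale with stationary square-integrable increments, up to an error that is $o_{\mathbb P}(\sqrt n)$ uniformly in $l\le n$ (Kipnis and Varadhan, 1986, Theorem 1.3). The same is then true of $\sum_{j<l}G_j$, which therefore satisfies the usual functional CLT.

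*Case $k=1$.* Take
$$\alpha_i=2(d-1)b_i/a_i.\tag{13}$$
By (11) and the invariance of $\nu$ and $\nu_i$, Lemma 8 applies to $\psi-K\phi$. The variables $\phi(Y_{j+1})-K\phi(Y_j)$ are stationary square-integrable martingale differences. So $\sum_{j<l}G_j$ and $\sum_{j<l}\phi(Y_j)$ differ by $o_{\mathbb P}(\sqrt{n\log n})$, uniformly in $l\le n$, and Lemma 9 gives their common limit.

In both cases, $\tau_n/n\to2d/\Lambda$ almost surely, by (2). The integrals of $|\bar g|$ over single flights are stationary and square integrable, so the largest of the first $n$ is $o_{\mathbb P}(\sqrt n)$. Passing to continuous time therefore multiplies the limiting variance by $\Lambda/(2d)$. For $k=1$, it becomes
$$\frac1d\sum_{i\in J}\alpha_i^2a_i=\sigma^2(g).$$

Finally, removing an almost surely finite initial segment of the path does not affect either limit. By Lemma 6(c), the process after $\zeta_1$ has law $\mathbb P_\mu$, both under $\mathbb P_\nu$ and from any non-trapped state. The limits therefore hold from every such state. ∎

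## 8 Proof of Theorem 3

In this section, $K,\nu,\Lambda,\mathcal E,G_j$ and $\psi$ refer to the sampler with refreshment rate $\gamma\in(0,1]$.

*A spectral gap.* At $x$, the velocity $v$ is chosen with probability $(a+\gamma)/\lambda(x)$, where $a=\langle-v,\nabla U(x)\rangle_+$. Let $E$ and $E'$ be the independent standard exponential variables driving the gradient and refreshment parts of the event rate. The flight lasts at least $t_*=\min(E'/\gamma,a/L)$, during which $U$ falls by at least $at_*/2$. Afterwards, $U$ rises by at most $E$.

Since $\mathbb Ee^{-at_*/4}\le C/(1+a)$, we get $KW(x)\le CW(x)/\lambda(x)$. On any cube, $\nu(dx)K(x,dy)$ dominates a multiple of the law of a uniform point with one coordinate uniformly resampled. The Efron–Stein inequality on a large cube and (8) then give $\mathrm{Var}_\nu(f)\le C_\gamma\mathcal E(f)$.

*The variance.* We can thus solve $(I-K)u=\psi$ in $L^2(\nu)$. The variables $G_j+u(Y_{j+1})-u(Y_j)$ are stationary ergodic martingale differences. Since $G_0$ is a symmetric function of $(Y_0,Y_1)$, reversibility makes it orthogonal to $u(Y_1)-u(Y_0)$. The martingale CLT and the time change of Section 7 give the CLT, with
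$$s_\gamma^2(g)=\frac\Lambda{2d}\big(\mathbb E_\nu G_0^2+2\mathcal E(u)\big)\ge\frac{(\Lambda\langle\psi,f\rangle)^2}{d\,\Lambda\mathcal E(f)}\tag{14}$$
for every non-constant $f\in L^2(\nu)$. The inequality is Cauchy–Schwarz for the form $\mathcal E$.

*A test function.* We may assume $\sigma(g)>0$. Take $f=\sum_{i\in J}\alpha_if_i$, with $\alpha_i$ as in (13) and $f_i=1/(|x_i|+\gamma)$. We have $(f_i(x)-f_i(y))^2\le f_i(x)^2+f_i(y)^2$, and only flights along $e_i$ change $f_i$. Hence, as $\gamma\downarrow0$,
$$\Lambda\mathcal E(f)\le\sum_i\alpha_i^2\int\frac{|U_i|+2\gamma}{(|x_i|+\gamma)^2}\,\pi\,dx=\big(2d\,\sigma^2(g)+o(1)\big)\log(1/\gamma).$$

Next, split $\Lambda\langle\psi,f_i\rangle$ according to the direction of the flight. By Lemma 1(b), the directions other than $\pm e_i$ contribute
$$2(d-1)\,\pi(\bar gf_i)=\big(4(d-1)b_i+o(1)\big)\log(1/\gamma).$$
The directions $\pm e_i$ contribute $O(1)$, because $(|U_i|+2\gamma)f_i\le L+2$ and a flight has length at most $|U_i|/m+\sqrt{2E/m}$. Therefore
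$$\Lambda\langle\psi,f\rangle=\big(2d\,\sigma^2(g)+o(1)\big)\log(1/\gamma).$$
Substituting both estimates into (14) proves the theorem. ∎
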